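# The Exact Worst-Case Cost of Holding k Stocks, and Mixture Strategies of Minimax Order for a Given Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We first study how much is lost when the best constant rebalanced portfolio on $M$ stocks over $T$ periods is replaced by a portfolio of $k$ stocks. Let $I-1$ be the average relative variance of the returns within the best portfolio, and let $v<\infty$ bound the ratio of any two returns in one period. Qiu and Barron bounded the drop in wealth exponent by $4I\log(2v\sqrt e)/(k+3)$. We determine the exact worst-case drop, over all $M$ and $T$, for every $k$, $I$ and $v$. It is a binomial expression, asymptotic to $(I-1)/(2k)$ as $k$ grows with $I$ and $v$ fixed. A deterministic polynomial-time algorithm attains it to any prescribed accuracy.

We then consider strategies that see only the past. For every bound $V\ge1$ on $T(I-1)$ and every $v\in[2,\infty]$, we determine the minimax regret, maximized over the horizon, up to absolute constants. One mixture strategy, given only $M$, attains this order and in several regimes the leading constant. For arbitrary nonnegative returns the minimax regret is asymptotic to $\sqrt V\log(M/\sqrt V)$ when $V\to\infty$ and $V/M^2\to0$. The full mixture is not computationally efficient. A version using $O(M\log M)$ operations per period attains the minimax order when $V\le M^{2-\theta}$, for fixed $\theta>0$.

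# 1 INTRODUCTION

A market of $M\ge2$ stocks is a sequence $x_1,\dots,x_T$ of nonzero vectors in $[0,\infty)^M$, where $x_{t,i}$ is the wealth factor of stock $i$ in period $t$. It has *ratio at most $v$* if $x_{t,i}\le vx_{t,j}$ for all $t,i,j$. The value $v=\infty$ imposes no restriction. A portfolio $b$ is a probability vector, and rebalancing to it every period yields

$$S_T(b)=\prod_{t=1}^T b\cdot x_t=e^{Ty(b)}.$$

Write $S_T^{max}$ and $y^{max}$ for the maxima over $b$. When $S_T(b)>0$, we measure the volatility of $b$ by

$$s_t(b)=\sum_{i=1}^M b_i\Big(\frac{x_{t,i}}{b\cdot x_t}-1\Big)^2,\qquad s(b)=\frac1T\sum_{t=1}^Ts_t(b).$$

Let $b^{max}$ be a maximizer of least volatility, and put $I=1+s(b^{max})$. Unlike $v$, the number $I$ depends only on the stocks that $b^{max}$ holds.

We compare two things with this index. The first is the best portfolio holding at most $k$ stocks, whose exponent falls short of $y^{max}$ by an amount $D_k$. The second is a strategy that chooses each portfolio from past returns. If it earns $\hat S_T$, its *regret* is $\log(S_T^{max}/\hat S_T)$.

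Qiu and Barron [19], using a technique of Li and Barron [13], proved by a greedy algorithm that

$$D_k\le\frac{c^2}{k+3},\qquad c^2=4I\log(2v\sqrt e).\tag{1}$$

By mixing over subsets of stocks they deduced a regret bound of $2c\sqrt{T\log M}$. In this paper we replace (1) by the exact worst-case value. We also find the minimax order of the regret in terms of $M$, $T(I-1)$ and $v$. The two answers behave differently. For $I>1$ the worst-case $D_k$ diverges as $v\to\infty$, while the regret stays bounded.

Other methods for computing the index include Frank–Wolfe algorithms for self-concordant objectives [7, 22], whose guarantees involve $T$ or conditioning constants. Cover's multiplicative algorithm [5, 4] needs no such constants but gives no sparsity guarantee. Closest in spirit to our exact bound is the work of Barman, Fawzi and Fermé [1], in which Poisson variables determine the approximation ratio for concave coverage problems.

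For the sequential problem, Cover and Ordentlich [6] obtained regret of order $M\log T$, and efficient algorithms now reach that order [11, 12]. Hazan and Kale [9] and Tsai, Lin and Li [21] give data-dependent bounds, which are polynomial in $M$. Helmbold et al. [10] obtain order $v\sqrt{T\log M}$.

The closest sequential work is the Soft-Bayes algorithm of Orseau, Lattimore and Legg [17], a form of Prod [3]. With suitable rates it has regret $O(\sqrt{TM\log M})$ for arbitrary returns. It also has a second-order bound in terms of $\max_i\sum_t(z_{t,i}-1)^2$, where $z_{t,i}$ is the return of stock $i$ relative to that of the strategy. Adding one worthless stock makes this quantity at least $T$ and makes $v$ infinite, but leaves $I$ unchanged. Our bounds continue to apply in that case.

# 2 SUMMARY OF METHODS AND RESULTS

Logarithms are natural and $u^+=\max(u,0)$. Constants $C$, $c_0>0$ and those in $O(\cdot)$ are absolute unless marked otherwise.

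## 2.1 WEALTH MAXIMIZATION WITH k STOCKS

Fix $1<v<\infty$. Consider a period in which a fraction $p$ of the stocks return $v$ and the others return 1. The volatility of the equally weighted portfolio is

$$\sigma(p)=\frac{p(1-p)(v-1)^2}{(1+(v-1)p)^2}.$$

Replacing that portfolio by $k$ independently sampled stocks loses on average

$$\Phi_k(p)=\log\big(1+(v-1)p\big)-E\log\big(1+(v-1)B/k\big),\qquad B\sim\mathrm{Binomial}(k,p).$$

Allowing $p$ to vary between periods leads to

$$\Gamma_k(s,v)=\max\{E\,\Phi_k(P):\ E\,\sigma(P)\le s\},\tag{2}$$

where $P$ ranges over random variables in $[0,1]$. This is a maximum over the convex hull of a compact plane curve, so a finitely supported $P$ attains it. The function $\Gamma_k(\cdot,v)$ is concave and nondecreasing, and it vanishes at 0.

Our algorithm selects stocks one at a time. Each selection maximizes the expected exponent that would result if the unfilled places were taken by two-valued stocks of the kind just described.

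**Theorem 1** *Let $k\ge1$ and $1<v<\infty$.*

*(a) Given a market of ratio at most $v$ and any portfolio $b$, the algorithm uses $O(k^2MT)$ operations to find a portfolio $b_k$ of at most $k$ stocks with $y(b)-y(b_k)\le\Gamma_k(s(b),v)$. In particular,*

$$D_k\le\Gamma_k(I-1,v).\tag{3}$$

*When $b^{max}$ is not given, a drop of at most $\Gamma_k(I-1,v)+\varepsilon$ is obtained with one linear program and a number of operations polynomial in $M,T,k,\log v$ and $1/\varepsilon$.*

*(b) For every $s\ge0$, the supremum of $D_k$ over all markets, of any size, with ratio at most $v$ and $I-1\le s$ equals $\Gamma_k(s,v)$.*

*(c) For every $s\ge0$,*

$$\Gamma_k(s,v)\le\frac sk\Big[\frac12+\min\Big\{\log v,\ 12\log\Big(1+\frac{v-1}k\Big)\Big\}\Big].\tag{4}$$

*For $s\le(v-1)^2/(4v)$, the largest volatility possible at ratio $v$, we also have $\Gamma_k(s,v)\ge\frac s{2k}\big(1+\frac{v-1}k\big)^{-2}$.*

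Since $k+3\le4k$, the bound (3) is strictly smaller than (1) for every $k$. By (b), no bound depending only on $k$ and on upper bounds for $I$ and the ratio can improve it. The algorithm does cost more than that of [19], and its portfolios for different $k$ need not be nested.

Note also that $\sigma(1/2)\le1$ and $\Phi_k(1/2)\ge2^{-k}\log v-\log2$. Hence $\Gamma_k(s,v)\to\infty$ as $v\to\infty$ whenever $s>0$.

## 2.2 UNIVERSAL PORTFOLIOS FOR A GIVEN VOLATILITY

As in [19], we divide our wealth among managers indexed by subcollections of stocks. Here the subcollection sets only a manager's starting weights. The manager keeps a positive stake in every stock and adjusts the weights as returns arrive.

Let $V\ge1$ and $2\le v\le\infty$. For $V\le M^2$ put

$$L=\log\frac{eM}{\sqrt V},\qquad \ell=\min\Big\{L,\ \log\Big(1+v\sqrt{2L/V}\Big)\Big\}.$$

Define

$$\Psi=\begin{cases}L+\sqrt{VL(2+\ell)},&V\le M^2,\\ \frac M2\log(eV/M^2),&V>M^2.\end{cases}$$

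**Theorem 2** *The following hold for all $T$, all $V\ge1$ and $v\in[2,\infty]$, every market of ratio at most $v$, and every portfolio $b$ with $S_T(b)>0$ and $Ts(b)\le V$.*

*(a) A mixture strategy depending only on $M$ satisfies*

$$\log\frac{S_T(b)}{S_T^{mix}}\le\Psi+\begin{cases}C\big(L+\sqrt V\log(eL)\big),&V\le M^2,\\ C(M+\log V),&V>M^2.\end{cases}\tag{5}$$

*In both cases the right side is $O(\Psi)$.*

*(b) A second mixture depending only on $M$ uses $O(M\log M)$ operations per period. For each $\theta>0$ it satisfies $\log(S_T(b)/\hat S_T)\le C_\theta\Psi$ whenever $V\le M^{2-\theta}$.*

*(c) If $V$ is known, a single manager using $O(M)$ operations per period achieves*

$$\log(S_T(b)/\hat S_T)\le\log M+\sqrt V\,(3+\log M).\tag{6}$$

*If a finite $v$ is also known, another such manager achieves*

$$\log(S_T(b)/\hat S_T)\le\log M+\sqrt{V(2+\log v)\log M}.\tag{7}$$

For the converse, let $R_T(M,V,v)$ be the minimax regret over markets of length $T$ with ratio at most $v$ and $T(I-1)\le V$. The strategy may know $T$, $V$ and $v$. Put $R=R(M,V,v)=\sup_TR_T(M,V,v)$.

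**Theorem 3** *For all $M\ge2$, $V\ge1$ and $v\in[2,\infty]$,*

$$c_0\Psi\le R\le C\Psi.$$

*Moreover $R/\Psi\to1$ along any sequence of parameters satisfying one of the following conditions:*

*(i) $V\le M^2$, $L\to\infty$ and $\ell\to0$;*

*(ii) $V\le M^2$, $\ell\to\infty$, $V\ell/L\to\infty$, and $\ell/L$ tends to 0 or to 1;*

*(iii) $M\to\infty$ and $V/M^2\to\infty$.*

Case (i) gives $R\sim\sqrt{2V\log(M/\sqrt V)}$ when the ratio is moderate. Case (ii) with $v=\infty$ gives $R\sim\sqrt V\log(M/\sqrt V)$ as $V\to\infty$ and $V/M^2\to0$.

# 3 WEALTH MAXIMIZATION ANALYSIS

The algorithm derandomizes Maurey's sampling argument [18] with a pessimistic estimator in the sense of Raghavan [20]. The estimator comes from a comparison with two-point distributions, proved by the classical quadratic interpolation device (compare Bennett [2]).

## 3.1 DETAILS OF THE ALGORITHM

**Lemma 1** *Let $Y$ have mean 1, variance $s$, and values in $[a',va']$ for some $a'>0$. There is a $p\in[0,1]$ with $\sigma(p)=s$ for which the following holds. Put $a=1/(1+(v-1)p)$, and let $Y^*$ equal $va$ with probability $p$ and $a$ otherwise. Then*

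$$E\log(u+Y)\ge E\log(u+Y^*)\qquad\text{for all }u\ge0.$$

**Proof**: We have $1/v\le a'\le1$. From $E(Y-a')(va'-Y)\ge0$ we get $s\le(1-a')(va'-1)$, and the right side is at most $(v-1)^2/(4v)$. The function $a\mapsto(1-a)(va-1)$ vanishes at $1/v$, so the smallest solution $a$ of $(1-a)(va-1)=s$ lies in $[1/v,a']$. Take $p=(1/a-1)/(v-1)$. Then $Y^*$ has mean 1 and variance $\sigma(p)=(1-a)(va-1)=s$.

Let $f(r)=\log(u+r)$. Let $Q$ be the quadratic that agrees with $f$ at $a$, and with $f$ and $f'$ at $va$. For $r\ge a$, the interpolation remainder formula gives a $\zeta\ge a$ with

$$f(r)-Q(r)=\tfrac16f'''(\zeta)(r-a)(r-va)^2\ge0.$$

Since $Y\ge a$ and the first two moments agree, $Ef(Y)\ge EQ(Y)=EQ(Y^*)=Ef(Y^*)$. ∎

Given $b$, put $Y_{t,i}=x_{t,i}/(b\cdot x_t)$. When $i$ is drawn from $b$, this has mean 1 and variance $s_t(b)$. Lemma 1 supplies a number $p_t$, found by solving a quadratic equation, and a two-valued variable. Let $Y^*_{t,1},\dots,Y^*_{t,k}$ be independent copies of that variable. For $0\le j\le k$ define

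$$F_j(i_1,\dots,i_j)=\frac1T\sum_{t=1}^TE\log\frac{Y_{t,i_1}+\dots+Y_{t,i_j}+Y^*_{t,j+1}+\dots+Y^*_{t,k}}k.$$

At step $j$ the algorithm chooses $i_j$ to maximize $F_j$, keeping the earlier choices. Repeats are allowed. The output $b_k$ gives weight $1/k$ to each selection. Each expectation is a binomial sum of at most $k+1$ terms, so the total cost is $O(k^2MT)$.

## 3.2 PROOF OF THE EXACT BOUND

**Proof of Theorem 1(a)**: Condition on $Y^*_{t,j+1},\dots,Y^*_{t,k}$ and apply Lemma 1. This gives

$$\sum_ib_iF_j(i_1,\dots,i_{j-1},i)\ge F_{j-1}(i_1,\dots,i_{j-1}).$$

The selected values therefore satisfy $F_k\ge F_0$. Now $F_k=y(b_k)-y(b)$ and $F_0=-\frac1T\sum_t\Phi_k(p_t)$. Since $\frac1T\sum_t\sigma(p_t)=s(b)$, definition (2) gives $F_0\ge-\Gamma_k(s(b),v)$.

It remains to find a suitable input without knowing $b^{max}$. Put $Z_t=b^{max}\cdot x_t$. Optimality gives $\sum_tx_{t,i}/Z_t\le T$ for each $i$. Together with $b_i^{max}x_{t,i}/Z_t\le1$, this shows $I\le M$.

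Cover's iteration $b_i\leftarrow b_i\frac1T\sum_tx_{t,i}/(b\cdot x_t)$, started from equal weights, has exponent within $(\log M)/n$ of $y^{max}$ after $n$ steps. (See [4, Appendix C.2], which credits this rate to Iusem among others.) For $0<\alpha\le1$, use it to find a portfolio whose returns $\tilde Z_t$ satisfy $\sum_t\log(Z_t/\tilde Z_t)\le\alpha^2/4$.

Put $u_t=\log(\tilde Z_t/Z_t)$. Optimality gives $\sum_te^{u_t}\le T$, so $\sum_t(e^{u_t}-1-u_t)\le\alpha^2/4$. Each term is nonnegative, and is at least $\alpha^2/3$ if $|u_t|\ge\alpha$. Hence $|u_t|\le\alpha$ for all $t$.

Now solve the following linear program over portfolios:

$$\text{minimize }\ \frac1T\sum_{t,i}b_i(x_{t,i}/\tilde Z_t)^2\quad\text{subject to }\ b\cdot x_t\ge e^{-\alpha}\tilde Z_t\ \text{ for all }t.$$

The portfolio $b^{max}$ is feasible, with value at most $e^{2\alpha}I$. The solution $b$ therefore has $1+s(b)\le e^{4\alpha}I$ and $y(b)\ge y^{max}-2\alpha$. Run the algorithm on $b$. By concavity $\Gamma_k(\cdot,v)$ is subadditive, so (4), proved below, bounds the drop by

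$$\Gamma_k(I-1,v)+2\alpha+(e^{4\alpha}-1)M(\tfrac12+\log v).$$

Take $\alpha$ to be a small constant times $\min(\varepsilon,1)/(M(1+\log v))$. ∎

**Proof of Theorem 1(b)**: Part (a) gives the upper bound and settles the case $s=0$. Let $s>0$ and take a finitely supported maximizer in (2). Move a little mass to $p=1$ and perturb. We obtain a variable $P$ with rational values and probabilities, with $E\sigma(P)<s$, and with $E\Phi_k(P)$ arbitrarily close to $\Gamma_k(s,v)$.

Choose $M\ge k$ so that $pM$ is an integer for each value $p$ of $P$. For each such $p$, list equally often all vectors in $\{1,v\}^M$ having exactly $pM$ entries equal to $v$. Choose the multiplicities so that these vectors make up a fraction $\Pr(P=p)$ of the periods.

In this market $y$ is concave and invariant under permutations of the stocks. Equal weights are thus optimal, and $I-1\le E\sigma(P)<s$. For the same reason, equal weights are optimal within any set of $k$ stocks. Consequently

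$$D_k=E\big[\log(1+(v-1)P)-\log(1+(v-1)H/k)\big],$$

where, given $P$, the variable $H$ counts successes in $k$ draws without replacement from $M$ items of which $PM$ are successes. As $M\to\infty$ its conditional law tends to $\mathrm{Binomial}(k,P)$, so $D_k\to E\Phi_k(P)$. ∎

**Proof of Theorem 1(c)**: The function $\sigma$ takes every value between 0 and $\sigma(1/(v+1))=(v-1)^2/(4v)$. It therefore suffices to prove the stated bounds for $\Phi_k(p)$, with $s=\sigma(p)$.

Let $\bar Y=(1+(v-1)B/k)/(1+(v-1)p)$. It has mean 1 and variance $\sigma(p)/k$, and $\bar Y\ge1/v$. As in [13, 19], we use

$$r-1-\log r\le(r-1)^2\big(\tfrac12+\log^+(1/r)\big).$$

This follows from Taylor's theorem for $r\ge1$, and by comparing power series in $1-r$ for $r<1$. Hence $\Phi_k(p)=E(\bar Y-1-\log\bar Y)\le(\frac12+\log v)\sigma(p)/k$.

For the other bounds put $\beta=k/(v-1)$ and $\mu=kp$, so that $kp(1-p)=\sigma(p)(\beta+\mu)^2/k$. Let $B'\sim\mathrm{Binomial}(k-1,p)$. Writing $B$ as a sum of indicators gives

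$$E(B-\mu)f(B)=kp(1-p)\,E[f(B'+1)-f(B')].$$

Applying this with $f(n)=1/(u+n)$, we obtain

$$\Phi_k(p)=\int_\beta^\infty E\Big[\frac1{u+B}-\frac1{u+\mu}\Big]du=\frac{\sigma(p)(\beta+\mu)^2}k\int_\beta^\infty\frac{h(u)}{u+\mu}\,du,\tag{8}$$

where $h(u)=E\big[1/((u+B')(u+B'+1))\big]$.

Jensen's inequality gives $h(u)\ge(u+1+\mu)^{-2}$. The last integral in (8) is then at least $\frac12(\beta+1+\mu)^{-2}$, which yields the lower bound.

For the upper bound, comparison for each value of $B'$ gives

$$h(u)\le\frac{(u+3)(u+4)}{u(u+1)}\,h(u+3)\le\Big(1+\frac{12}u\Big)h(u+3).$$

Also

$$h(u+3)=\int_0^1r(1-r)^{u+2}(1-pr)^{k-1}dr\le\int_0^\infty re^{-r(u+1+\mu)}dr=(u+1+\mu)^{-2}.$$

So for $u\ge\beta$,

$$\frac{h(u)}{u+\mu}\le\frac1{(u+\mu)^3}+\frac{12}{(\beta+\mu)^2\,u(u+1)}.$$

Integrating in (8) gives $\Phi_k(p)\le\frac{\sigma(p)}k\big[\frac12+12\log(1+1/\beta)\big]$. ∎

# 4 MIXTURE PORTFOLIO ANALYSIS

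## 4.1 THE MANAGERS

A manager starts from a probability vector $w_1$ with positive entries. In period $t$ it has weights $w_t$ and positive numbers $\kappa_{t,i}$. It holds the portfolio

$$\pi_{t,i}=\frac1{N_t}\,\frac{w_{t,i}}{1+\kappa_{t,i}},\qquad N_t=\sum_j\frac{w_{t,j}}{1+\kappa_{t,j}},$$

and then updates

$$w_{t+1,i}=w_{t,i}\,\frac{\kappa_{t,i}+z_{t,i}}{\kappa_{t,i}+1}=w_{t,i}+N_t\pi_{t,i}(z_{t,i}-1),\qquad z_{t,i}=\frac{x_{t,i}}{\pi_t\cdot x_t}.\tag{9}$$

Since $\pi_t\cdot z_t=1$, the weights remain a positive probability vector. This is the Prod update with a separate rate for each stock, as in Gaillard, Stoltz and van Erven [8] and in [17]. We use two types of manager.

- **Type A**, with parameter $\kappa>0$, takes $\kappa_{t,i}=\kappa$. This is Soft-Bayes [17].
- **Type B**, with parameter $\lambda>0$, takes $\kappa_{t,i}=\big(3+\log^+(\tau/w_{t,i})\big)/(2\lambda)$, where $\tau=\min(1,\lambda)$.

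Our additions are the weight-dependent rates of type B and the following inequality, which charges each period to the volatility of the comparison portfolio.

**Lemma 2** *Let $b$ be a portfolio and $z$ a nonnegative vector with $r=b\cdot z>0$. Put $s=\sum_ib_i(z_i/r-1)^2$. For positive $\lambda,\kappa_1,\dots,\kappa_M$, let $\delta_i=\log\frac{\kappa_i+z_i}{\kappa_i+1}$. Then*

$$\log r\le\lambda s+\sum_ib_i\Big[(1+\kappa_i)\delta_i-\Big(\frac{\kappa_i}{2+\delta_i^+}-\frac1{4\lambda}\Big)\delta_i^2\Big].\tag{10}$$

**Proof**: Put $Y_i=z_i/r$, so that $\sum_ib_iY_i=1$. Using $\log u\le u-1$ and then $z_ie^{-\delta_i}=1+\kappa_i(1-e^{-\delta_i})$, we get

$$\log r-\sum_ib_iY_i\delta_i=\sum_ib_iY_i\log(re^{-\delta_i})\le\sum_ib_iz_ie^{-\delta_i}-1=\sum_ib_i\kappa_i(1-e^{-\delta_i}).$$

Now apply the two inequalities

$$Y_i\delta_i\le\delta_i+\lambda(Y_i-1)^2+\frac{\delta_i^2}{4\lambda},\qquad 1-e^{-\delta}\le\delta-\frac{\delta^2}{2+\delta^+}.$$

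The first follows by completing a square. The second is Taylor's theorem for $\delta\le0$, and is equivalent to $\tanh(\delta/2)\le\delta/2$ for $\delta>0$. ∎

Write $K(b\|w)=\sum_ib_i\log(b_i/w_i)$.

**Lemma 3** *Suppose $S_T(b)>0$ and $Ts(b)\le V$. On a market of ratio at most $v<\infty$, a manager of type A satisfies*

$$\log\frac{S_T(b)}{\hat S_T}\le\frac V{4\kappa}\Big(2+\log\frac{\kappa+v}{\kappa+1}\Big)+(1+\kappa)K(b\|w_1).\tag{11}$$

*On every market, a manager of type B satisfies*

$$\log\frac{S_T(b)}{\hat S_T}\le\lambda V+\Big(1+\frac3{2\lambda}\Big)K(b\|w_1)+\frac1{4\lambda}\sum_ib_i\Big(\log^+\frac\tau{w_{1,i}}\Big)^2.\tag{12}$$

**Proof**: The left side is $\sum_t\log(b\cdot z_t)$. We apply Lemma 2 in each period, where $s=s_t(b)$ and $\delta_i=\log(w_{t+1,i}/w_{t,i})$. For both types we use

$$\sum_ib_i\log(w_{T+1,i}/w_{1,i})=K(b\|w_1)-K(b\|w_{T+1})\le K(b\|w_1).$$

For type A we have $z_{t,i}\le v$, so $\delta_i^+\le d:=\log\frac{\kappa+v}{\kappa+1}$. With $\lambda=(2+d)/(4\kappa)$, the bracket in (10) is at most $(1+\kappa)\delta_i$. Summing over $t$ gives (11).

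For type B we have $N_t\le2\lambda/(3+2\lambda)\le\tau$. Since $\pi_{t,i}z_{t,i}\le1$, (9) gives $w_{t+1,i}\le w_{t,i}+\tau$. Hence, whatever the returns,

$$2+\delta_i^+\le2+\log(1+\tau/w_{t,i})\le2\lambda\kappa_{t,i}.$$

The bracket in (10) is therefore at most $(1+\kappa_{t,i})\delta_i-\delta_i^2/(4\lambda)$. Define

$$G(u)=\Big(1+\frac3{2\lambda}\Big)u-\frac{\big((\log\tau-u)^+\big)^2}{4\lambda}.$$

Then $G'(\log w_{t,i})=1+\kappa_{t,i}$, and $G'$ is Lipschitz with constant $1/(2\lambda)$. It follows that

$$(1+\kappa_{t,i})\delta_i-\frac{\delta_i^2}{4\lambda}\le G(\log w_{t+1,i})-G(\log w_{t,i}).$$

Sum over $t$ and discard the nonpositive quadratic term at time $T+1$ to obtain (12). ∎

## 4.2 PROOF OF THE MIXTURE BOUND

A subcollection of at most $m$ stocks, with repeats allowed, is a vector $n$ of nonnegative integers with $\sum_in_i\le m$. There are $\binom{M+m}m$ of them. To each we assign the starting weights

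$$w_{1,i}\propto n_i+m/M\quad(m\le M),\qquad w_{1,i}\propto(n_i+1)^2\quad(m>M).$$

For each type, each triple of positive integers $(m,j,j')$, and each such $n$, there is a manager with these starting weights and parameter $j/j'$. It receives the fraction

$$\Big[2\,m(m+1)\,j(j+1)\,j'(j'+1)\binom{M+m}m\Big]^{-1}$$

of the initial wealth. These fractions sum to 1. The total wealth $S_T^{mix}$ is achieved by holding the wealth-weighted average of the managers' portfolios. The regret of the mixture exceeds that of any one manager by at most

$$\log\binom{M+m}m+O\big(1+\log(mjj')\big).\tag{13}$$

**Proof of Theorem 2**: (a) First let $V\le M^2$. Take $m=\lceil\sqrt V/L\rceil\le M$ and $n_i=\lfloor mb_i\rfloor$, and put $\Lambda=L+\log L\le2L-1$. Then

$$w_{1,i}\ge\frac{n_i+m/M}{2m}\ge\frac{n_i+1}{2M}\ge\frac{\max(1,mb_i)}{2M}.$$

So $K(b\|w_1)\le\log(2M/m)\le\Lambda$. Furthermore,

$$\log\binom{M+m}m\le m\log\frac{2eM}m\le m(1+\Lambda)\le2\sqrt V+2L.$$

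If $\ell<L$, use type A with $\kappa=\lceil\frac12\sqrt{V(2+\ell)/L}\rceil$. We have $\sqrt{V/(2L)}\le\kappa\le\sqrt V+1$, so $\log\frac{\kappa+v}{\kappa+1}\le\log(1+v/\kappa)\le\ell$. The bound (11) is at most

$$\tfrac12\sqrt{VL(2+\ell)}+\Big(\tfrac12\sqrt{V(2+\ell)/L}+2\Big)\Lambda\le\sqrt{VL(2+\ell)}+\sqrt V\log L+4L.$$

If $\ell=L$, use type B with $\lambda=\lceil L\rceil/\lceil2\sqrt V\rceil\le L/\sqrt V$. Then $\log^+(\tau/w_{1,i})\le\log^+(2M\lambda)\le\Lambda$. Since $\Lambda^2+6\Lambda\le L(L+3\log L+12)$, the bound (12) is at most

$$\frac{(L+1)\sqrt V}2+\Lambda+\frac{(2\sqrt V+1)(\Lambda^2+6\Lambda)}{4L}\le L\sqrt V+O\big(L+\sqrt V\log(eL)\big).$$

Here $L\sqrt V\le\Psi$. In both cases (13) is $O(\sqrt V+L)$, which proves the first line of (5).

Now let $V>M^2$. We use the square-root grid familiar from universal coding. Take $m=\lceil\sqrt V\rceil$, $A=m^2/M$ and $n_i=\lfloor\sqrt{Ab_i}\rfloor$. The Cauchy–Schwarz inequality gives $\sum_in_i\le m$. The numbers $a_i=(n_i+1)^2/A$ satisfy $0\le\sqrt{a_i}-\sqrt{b_i}\le A^{-1/2}$. Thus $\sum_ia_i\le2+2M/A\le4$ and $w_{1,i}\ge1/(4A)$.

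For $0\le u\le1$ we have $2u^2\log u-u^2+1\le2u^3-3u^2+1\le3(1-u)^2$. Taking $u=\sqrt{b_i/a_i}$ gives

$$K(b\|w_1)\le\sum_i\Big[b_i\log\frac{b_i}{a_i}-b_i+a_i\Big]\le3\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2\le\frac{3M}A.$$

Use type B with $\lambda=1/(4A)=M/(4m^2)$. The last term of (12) vanishes and the others are $O(M)$. The cost (13) is at most $M\log(3e\sqrt V/M)+O(\log V)$. This proves the second line of (5).

Both lines are $O(\Psi)$, because $\log(eL)\le2\sqrt L$ and $\log V=\log(V/M^2)+2\log M$.

(b) Divide wealth equally among managers of both types that start from equal weights and whose parameters are the powers of two in $[1/(2M),4M]$. There are $O(\log M)$ of them. Round the parameter chosen in (a) up to a power of two, which lies in this range.

Both $K(b\|w_1)$ and $\log^+(\tau/w_{1,i})$ are now at most $\log M$. When $V\le M^{2-\theta}$ we have $\log M\le2L/\theta$. Substitution in (11) if $\ell<L$, or in (12) if $\ell=L$, gives $O(\Psi/\theta^2)$. The division of wealth adds at most $O(\log M)=O(\Psi/\theta)$.

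(c) Start from equal weights. For (6), take $\lambda=(3+\log M)/(2\sqrt V)$ in (12). For (7), take $\kappa=\frac12\sqrt{V(2+\log v)/\log M}$ in (11) and use $\frac{\kappa+v}{\kappa+1}\le v$. ∎

## 4.3 PROOF OF THE MINIMAX LOWER BOUND

We use two kinds of market. In the first, a few large gains gradually reveal the best stocks.

**Lemma 4** *Let $n,J\ge1$ and $q\ge2$ be integers with $nq^J\le M$, $nq\le v$ and $n(n-1)J\le V$. Then $R\ge nJ\log(q/4)$. Also, $R\ge\lfloor\log_2M\rfloor\log(4/3)$ whenever $v\ge2$.*

**Proof**: Fix a strategy. Form $n$ disjoint groups of $q^J$ stocks, all initially *live*. There are $J$ stages of $n$ periods. At the start of a stage, split the live stocks of each group into $q$ equal blocks. Each group is served once during the stage.

When $j$ groups remain unserved, choose among their $qj$ blocks one on which the strategy places weight at most $1/(qj)$. Give its stocks the return $1+n(q-1)\le v$, and give all other stocks the return 1. That group is now served, and only the chosen block remains live in it.

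The strategy's return in this period is at most $1+n/j$. Over a stage it therefore earns at most $\prod_{j=1}^n(1+n/j)=\binom{2n}n\le4^n$.

At the end each group has one live stock, which did at least as well as the rest of its group in every period. Stocks outside the groups always returned 1. A portfolio on the $n$ live stocks earns $\prod_i(1+n(q-1)b_i)^J$. Equal weights on them are thus optimal, and earn $q^{nJ}$. Their volatility in each period is $(n-1)(q-1)^2/q^2$, so $T(I-1)\le n(n-1)J\le V$. This proves the first claim.

For the second, take $n=1$, $q=2$ and $J=\lfloor\log_2M\rfloor$. In each period the best stock earns 2 and the strategy earns at most $3/2$. ∎

The second market has many small fluctuations. The argument is the normalized maximum likelihood bound, applied to portfolios by Ordentlich and Cover [16]. The limit is a Gaussian integral of the kind studied by Mourtada [15] and by Miyaguchi and Yamanishi [14].

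**Lemma 5** *Let $g$ be standard normal in $\mathbb R^M$. For $V>0$ and $v>1$,*

$$R\ge\log E\exp\max_b\Big(\sqrt V\,b\cdot g-\frac V2\|b\|_2^2\Big).\tag{14}$$

**Proof**: Let $x_{t,i}=1+\alpha\xi_{t,i}$, where the $\xi_{t,i}$ are independent fair signs and $\alpha^2=V/(T+V)$. For large $T$ the ratio is at most $v$. For any $b$, writing $u=b\cdot\xi_t$, we have

$$s_t(b)=\frac{\alpha^2(1-u^2)}{(1+\alpha u)^2}\le\frac{\alpha^2}{1-\alpha^2}=\frac VT,$$

because $(1+\alpha u)^2-(1-\alpha^2)(1-u^2)=(u+\alpha)^2$. So every realization is an admissible market. Every strategy has $E\hat S_T=1$, and hence $e^R\ge ES_T^{max}$.

Uniformly in $b$,

$$\log S_T(b)=\alpha\sum_tb\cdot\xi_t-\frac{\alpha^2}2\sum_t(b\cdot\xi_t)^2+O(T\alpha^3).$$

As $T\to\infty$, the vector $\alpha\sum_t\xi_t$ converges in law to $\sqrt Vg$. The matrix $\alpha^2\sum_t\xi_t\xi_t^\top$ converges in probability to $V$ times the identity, and $T\alpha^3\to0$. Thus $\log S_T^{max}$ converges in law to the maximum in (14). Fatou's lemma completes the proof. ∎

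**Proof of Theorem 3**: Theorem 2(a) gives $R\le C\Psi$. In each of (i)–(iii) the remainder in (5) is $o(\Psi)$, so only lower bounds are needed. The constant $c_0$ may decrease from line to line. We begin with $V\le M^2$ and treat the three parts of $\Psi$ in turn.

*The term $L$.* The second claim of Lemma 4 gives $R\ge c_0\log(eM)\ge c_0L$.

*The term $\sqrt{VL}$.* Form $n=\lceil\sqrt V\rceil$ groups of $N=\lfloor M/n\rfloor\ge e^{L-1}/4$ coordinates. In (14), put weight $1/n$ on the largest coordinate of $g$ in each group. Jensen's inequality gives

$$R\ge\sqrt V\Big(E\max_{i\le N}g_i-\frac12\Big).$$

The expected maximum is asymptotic to $\sqrt{2\log N}$. Thus $R\ge(1-o(1))\sqrt{2VL}$ as $L\to\infty$, uniformly in the other parameters. This proves (i), since there $\ell\to0$ and $v\ge2$ force $L/V\to0$.

It also shows $R\ge\sqrt{VL}$ whenever $L$ is at least some constant $L_0\ge1$. If $L<L_0$, put $V'=M^2e^{2-2L_0}<V$. When $V'\ge1$, monotonicity in $V$ gives $R\ge R(M,V',v)\ge\sqrt{V'}$. When $V'<1$, the number $M$ is bounded and we use $R\ge c_0$. Either way $R\ge c_0M$. Hence $R\ge c_0\sqrt{VL}$ throughout $V\le M^2$.

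*The term $\sqrt{VL\ell}$.* If $\ell$ is below a fixed constant, or if $V\ell<L$, the preceding bounds cover this term. Otherwise apply Lemma 4 with

$$J=\lfloor L/\ell\rfloor,\qquad n=\lfloor\sqrt{V/J}\rfloor,\qquad q=\lfloor e^\ell/(4\sqrt\ell)\rfloor.$$

We check its conditions. Since $1\le J\le V$, we have $n\ge1$ and $n(n-1)J\le V$. For large $\ell$ we have $2\le q\le e^{\ell-1}$, so $nq^J\le\sqrt Ve^{L-1}=M$. Finally, $n\le\sqrt{2V\ell/L}$ and $e^\ell\le2v\sqrt{2L/V}$ give $nq\le v$. Therefore

$$R\ge nJ\big(\ell-O(\log\ell)\big)=\frac n{\sqrt{V/J}}\,\sqrt{\frac{J\ell}L}\,\Big(1-O\Big(\frac{\log\ell}\ell\Big)\Big)\sqrt{VL\ell}.$$

The first two factors are at least $1/2$ and $1/\sqrt2$. This completes the proof that $R\ge c_0\Psi$ for $V\le M^2$. Under (ii) the first three factors all tend to 1 and $\Psi\sim\sqrt{VL\ell}$, which proves that case.

*The range $V>M^2$.* Let $\Delta$ be the simplex of portfolios. The expectation in (14) equals

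$$(2\pi)^{-M/2}\int_{\mathbb R^M}\exp\big(-\tfrac12\,\mathrm{dist}(g,\sqrt V\Delta)^2\big)\,dg.$$

Restrict the integral to points whose orthogonal projection onto the hyperplane of $\sqrt V\Delta$ lies in $\sqrt V\Delta$. The $(M-1)$-dimensional volume of $\Delta$ is $\sqrt M/(M-1)!\ge M^{-(M-1)}$. We obtain

$$R\ge\frac{M-1}2\log\frac V{2\pi M^2}.$$

This proves (iii). Combined with $R\ge R(M,M^2,v)\ge c_0M$, it gives $R\ge c_0\Psi$ for all $V>M^2$. ∎

# 5 ILLUSTRATION WITH REPORTED MARKET DATA

We have run no new experiments, but the figures reported in [19] indicate the size of the improvement. For monthly Standard and Poor 500 returns from 1986 through 2005, that paper reports $I=1.008$ and $\log v=2.18$. Here $T=240$, and its wealth figure corresponds to $y^{max}\approx0.031$.

With $k=4$, the bound (1) allows a drop in exponent of about $1.94$. The bound (4) allows about $0.0054$, so it guarantees that four stocks retain more than four fifths of the maximal exponent. The drop found in [19] is about $0.0004$.

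For sequential investment, take $M=500$ and suppose the volatility figures are known in advance. The bound $2c\sqrt{(\log M)/T}$ on the drop is about $1.19$, while (7) divided by $T$ is about $0.055$. This is smaller by a factor of more than twenty, although at this horizon it still exceeds $y^{max}$.
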